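\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\atk}{\mathrm{atk}}
\newcommand{\cln}{\mathrm{cln}}
\newcommand{\tref}{\theta_{\mathrm{ref}}}
\newcommand{\Ball}{\mathbb B_R}

\title{A Simpler Analysis of Robust Direct Preference Optimization\\ via Fractional Label Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) learns a policy from pairwise comparisons, so an attacker who reverses some of them can steer the result.
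Yang, Xu, and Lai recently showed that log-linear DPO with trimming or downweighting stays within an explicit distance of clean DPO, at every training step and under every attack of at most $K$ flips.
We give a shorter proof, with the same assumptions and constants.
It starts from the observation that, up to normalization, downweighting a pair has the same gradient as flipping a fraction of its label.
This identity, the scalar mean value theorem, and the Cauchy--Schwarz inequality handle Trim-$K$, Soft-Trim-$K$, and their regularized variants at once, without any result from convex optimization.
The identity also gives the best gradient bound for Trim-$K$ that can be stated in terms of the impact scores alone.
\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) trains a policy from comparisons between responses~\citep{christiano2017deep}.
Direct Preference Optimization (DPO) does this offline by minimizing a logistic loss over the recorded comparisons~\citep{rafailov2023direct}.
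The learned policy is therefore exposed to anyone who can edit the data, either by adding pairs~\citep{nika2025policy} or by reversing a chosen set of labels~\citep{yang2026efficient}.

Against label flips, \citet{yang2026robust} propose \emph{Trim-$K$ Robust-DPO}, which deletes the $K$ pairs with the longest feature differences, and \emph{Soft-Trim-$K$ Robust-DPO}, which gives those pairs smaller weights.
Their main result (Theorem~3.2 there) bounds the distance between defended training on attacked data and ordinary training on clean data, uniformly over attacks and over time.
The proof combines five lemmas, on the flip shift, the trimming bias, smoothness, restricted strong convexity, and perturbed gradient descent. The last of these invokes a contraction theorem from~\citet{ryu2016primer}.
Soft trimming takes a second bias lemma and a second pass through the argument, and regularization takes a third pass.
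We know of no other proof.

In this paper, we prove all of these guarantees in one pass, from one short lemma.
The idea is to work with the scalar that multiplies each feature difference in the gradient.
This scalar is $-q$ for a clean pair and $1-q$ for a flipped pair, where $0<q<1$. For a deleted pair it is $0$, which lies between the two.
Deletion is thus a \emph{fractional flip}, and a single estimate controls both the attack and the defense.
Since labels enter these scalars only as additive constants, they cancel when we compare two parameter values, and the one-variable mean value theorem handles what remains.

\textbf{Main contributions:}
(1) We replace the separate bias estimates for hard and soft trimming by one identity (Lemma~\ref{lem:flip}).
(2) We give a self-contained proof, about a page long, of the gradient, parameter, and policy guarantees of~\citet{yang2026robust}, namely their Theorems~3.1, 3.2, 3.4, 3.5 and Corollaries~3.3, 3.6, 3.8, 3.9.
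(3) We show that the identity improves their closed-form gradient bound for Trim-$K$ to the optimal one (Proposition~\ref{prop:sharp}).

\textbf{Additional related work:}
The defenses and the guarantees in (2) are due to~\citet{yang2026robust}.
Like theirs, our proof ends with the standard geometric recursion of algorithmic stability~\citep{hardt2016train}.
Appendix~\ref{app:related} gives the origins of the other ingredients.

\section{Problem Formulation}

\subsection{Log-linear DPO}

We use the two assumptions of~\citet{yang2026robust}. All norms are Euclidean.

\begin{assumption}[Log-linear policy]\label{ass:policy}
Policies have the form $\pi_\theta(y\mid x)\propto\exp\langle\theta,\psi(x,y)\rangle$, where $\theta\in\mathbb R^d$ and $\|\psi(x,y)\|\le1$ for all $x,y$.
\end{assumption}

Fix $\beta>0$, a reference parameter $\tref$, and clean data $\{(x^i,y_w^i,y_l^i)\}_{i=1}^N$, with $y_w^i$ preferred to $y_l^i$.
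Let $\sigma(z)=1/(1+e^{-z})$, and set
\begin{equation*}
u_i:=\beta\bigl(\psi(x^i,y_w^i)-\psi(x^i,y_l^i)\bigr),\qquad
z_i(\theta):=\langle u_i,\theta-\tref\rangle,\qquad
q_i(\theta):=1-\sigma(z_i(\theta)).
\end{equation*}
The DPO loss of pair $i$ is $\ell_i=-\log\sigma(z_i)$, and the clean objective is $F=\frac1N\sum_i\ell_i$.
The \emph{impact score} $s_i:=\|u_i\|\le2\beta$ does not depend on the label.
We number the pairs so that $s_1\ge\dots\ge s_N$.

\subsection{Budgeted Attack and Weighted Defense}

The attacker reverses the pairs in a set $A\subseteq[N]$ with $|A|\le K<N$. Let $a_i\in\{0,1\}$ indicate whether $i\in A$.
The observed loss $\tilde\ell_i$ is $-\log\sigma(-z_i)$ for $i\in A$ and $\ell_i$ otherwise.
Since $(\log\sigma)'=1-\sigma$ and $\sigma(-z)=1-\sigma(z)$,
\begin{equation}\label{eq:grad}
\nabla\ell_i=-q_iu_i,\qquad \nabla\tilde\ell_i=(a_i-q_i)u_i,\qquad 0<q_i<1.
\end{equation}

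A defense consists of weights $w_i\in[0,1]$ and a penalty $\lambda\ge0$.
Write $W:=\sum_iw_i>0$ for the retained weight and $D:=N-W$ for the removed weight.
The defender optimizes
\begin{equation*}
H_A(\theta):=\tilde F_A(\theta)+\frac\lambda2\|\theta-\tref\|^2,
\qquad
\tilde F_A:=\frac1W\sum_iw_i\tilde\ell_i.
\end{equation*}
Both rules of~\citet{yang2026robust} have $w_i=1$ for $i>K$.
For $i\le K$, Trim-$K$ has $w_i=0$, and Soft-Trim-$K$ has $w_i=e^{-(K+1-i)/\tau}$ with $\tau>0$.
The regularized variants have $\lambda>0$.
From a common starting point, we compare the runs
\begin{equation}\label{eq:runs}
\theta^\cln_{t+1}=\theta^\cln_t-\eta\nabla F(\theta^\cln_t),
\qquad
\theta^\atk_{t+1}=\theta^\atk_t-\eta\nabla H_A(\theta^\atk_t).
\end{equation}

\begin{assumption}[Bounded training region]\label{ass:region}
Both runs stay in the ball $\Ball:=\{\theta:\|\theta-\tref\|\le R\}$, and all of their steps lie in a subspace $V$ on which the quadratic form $h\mapsto\sum_iw_i\langle u_i,h\rangle^2$ is positive definite.
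\end{assumption}

We take $V\ne\{0\}$, since otherwise neither run moves.

\section{Methods}

We first state the identity and then the guarantees that follow from it. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Error Decomposition by Fractional Flips}

\begin{lemma}[Downweighting is a fractional flip]\label{lem:flip}
For any weights, any attack set $A$, and any $\theta\in\mathbb R^d$,
\begin{equation}\label{eq:identity}
N(\nabla\tilde F_A-\nabla F)=\sum_if_iu_i+D\,\nabla\tilde F_A,
\qquad f_i:=w_ia_i+(1-w_i)q_i\in[0,1].
\end{equation}
Consequently,
\begin{equation}\label{eq:bias}
N\|\nabla\tilde F_A-\nabla F\|\le\sum_{i\in A}w_is_i+\sum_i(1-w_i)s_i+\frac DW\sum_iw_is_i.
\end{equation}
\end{lemma}

By~\eqref{eq:grad}, a full flip of pair $i$ adds $u_i$ to the gradient sum.
The attack and the defense together therefore flip a fraction $f_i$ of that pair.
The remaining term in~\eqref{eq:identity} accounts for dividing by $W$ in place of $N$.

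\subsection{Trim-$K$, Soft-Trim-$K$, and Regularized Robust-DPO}

To state the guarantees, we recall the constants of~\citet{yang2026robust}.
With $\delta:=s_{K+1}$, $S:=\sum_{i\le K}s_i$, and $\bar s:=\frac1N\sum_is_i$, they are
\begin{align*}
&\text{Trim-$K$:}&\Gamma&:=K\delta,&
\bar\Delta&:=\frac{S+K\delta}{N}+\frac{K\delta}{N-K};\\
&\text{Soft-Trim-$K$:}&\Gamma&:=\max_{|A|\le K}\sum_{i\in A}w_is_i,&
\bar\Delta&:=\frac{\sum_i(1-w_i)s_i+D\bar s}{W}+\frac{e^{-1/\tau}S+K\delta}{W}.
\end{align*}
For either rule, let
\begin{equation*}
\Delta:=\sup_{\theta\in\Ball}\|\nabla H_\varnothing(\theta)-\nabla F(\theta)\|+\frac\Gamma W.
\end{equation*}
At $\lambda=0$ this is their $\Delta_G$ or $\Delta_\tau$. At $\lambda>0$ it is the first numerator in their Corollary~3.8.

\begin{theorem}[Worst-case gradient robustness]\label{thm:grad}
For either rule, every $\lambda\ge0$, every $|A|\le K$, and every $\theta\in\Ball$,
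\begin{equation*}
\|\nabla H_A(\theta)-\nabla F(\theta)\|\le\Delta\le\bar\Delta+\lambda R.
\end{equation*}
For Soft-Trim-$K$, moreover, $\Gamma\le e^{-1/\tau}S+K\delta$.
\end{theorem}

The case $\lambda=0$ is their Theorems~3.1 and~3.4.
Since $\sigma'=\sigma(1-\sigma)$, their curvature constants $\mu_G$ and $\mu_\tau$ are the two instances of
\begin{equation*}
\mu:=\underline c\,\min_{h\in V,\ \|h\|=1}\frac1W\sum_iw_i\langle u_i,h\rangle^2>0,
\qquad
\underline c:=\min_{\theta\in\Ball}\ \min_{i:\,w_i>0}\sigma'(z_i(\theta)).
\end{equation*}

\begin{theorem}[Time-uniform stability]\label{thm:main}
Let Assumptions~\ref{ass:policy} and~\ref{ass:region} hold for either rule.
Let $\lambda\ge0$, $0<\eta\le1/(\beta^2+\lambda)$, and $m:=\mu+\lambda$.
Then for every $|A|\le K$ and every $T\ge1$,
\begin{equation*}
\|\theta_T^\atk-\theta_T^\cln\|
\le\frac{\Delta\bigl(1-(1-\eta m)^T\bigr)}{m}
\le\frac{\Delta}{m}
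\le\frac{\bar\Delta+\lambda R}{\mu+\lambda}.
\end{equation*}
\end{theorem}

For Trim-$K$ with $\lambda=0$, this is the main theorem of~\citet{yang2026robust}, including the finite-horizon factor.
The other cases give their Theorem~3.5 and Corollary~3.8.
The next statement covers their Corollaries~3.3, 3.6, and~3.9.

\begin{corollary}[Policy deviation]\label{cor:kl}
In the setting of Theorem~\ref{thm:main}, for every prompt $x$, and hence also in expectation over $x$,
\begin{equation*}
D_{\mathrm{KL}}\bigl(\pi_{\theta_T^\atk}(\cdot\mid x)\,\|\,\pi_{\theta_T^\cln}(\cdot\mid x)\bigr)
\le\frac12\|\theta_T^\atk-\theta_T^\cln\|^2
\le\frac12\left(\frac{\bar\Delta+\lambda R}{\mu+\lambda}\right)^2.
\end{equation*}
\end{corollary}

\subsection{Optimal Score Bound for Trim-$K$ Robust-DPO}

The results above do not depend on this subsection.
For Trim-$K$, at most $2K$ of the fractions $f_i$ are nonzero: $K$ from the defender and $K$ from the attacker.
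Counting them together gives
\begin{equation*}
\Delta^\star:=\frac1N\Biggl(\sum_{i\le\min\{2K,N\}}s_i+\frac{K}{N-K}\sum_{i>K}s_i\Biggr)
\le\frac{S+2K\delta}{N}
=\bar\Delta-\frac{K^2\delta}{N(N-K)}.
\end{equation*}

\begin{proposition}[Optimal score bound]\label{prop:sharp}
For Trim-$K$, $\|\nabla\tilde F_A(\theta)-\nabla F(\theta)\|\le\Delta^\star$ for all $|A|\le K$ and all $\theta\in\mathbb R^d$.
For any prescribed scores $2\beta\ge s_1\ge\dots\ge s_N\ge0$, the supremum of the left side over datasets with these scores, attacks, and parameters equals $\Delta^\star$, already for $d=2$.
\end{proposition}

The proof of Theorem~\ref{thm:main} works with any uniform bound on the gradient error.
For Trim-$K$, the final bounds in that theorem and in Corollary~\ref{cor:kl} thus hold with $\Delta^\star$ in place of $\bar\Delta$.
Optimality is claimed only among gradient bounds that use the scores alone. A bound that also uses $R$ or the feature directions can be smaller.

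\section{Conclusion}

We have reproved the robustness guarantees for trimmed, softly trimmed, and regularized log-linear DPO by one argument.
Treating removed weight as a fractional flip reduces the bias analysis to an identity, which also gives the optimal score bound for Trim-$K$.
The stability step needs only upper and lower bounds on the slope of the sigmoid.
As in the original theorem, the boundedness of the two runs is an assumption, and nonlinear policies are not covered.

\subsection*{AI use statement}

The proofs and text of this paper were produced by an AI system.

\appendix

\section{Introduction: Additional Related Work}\label{app:related}

\subsection{Label Flips and Sample Weights}

That a flip shifts the log-linear DPO gradient by a constant vector is Theorem~3.1 of~\citet{yang2026efficient}, and~\eqref{eq:grad} is one way to write it.
The same property underlies the factorization of the logistic loss in~\citet{patrini2016loss}.

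Lemma~\ref{lem:flip} adapts the idea behind the leaving-out-one lemma, in which a deleted observation is imitated by replacing its response with a fitted value~\citep{craven1979smoothing,xiang1996gacv}.
Targets that mix the observed label with the model's prediction, as $f_i$ does, appear in~\citet{reed2015training}.
The closest formula in~\citet{yang2026robust} is an alternative decomposition in the proof of their Lemma~E.4, which separates the normalization term for Soft-Trim-$K$ on clean labels.
\citet{luo2026reliability} also interpolate between trusting, ignoring, and reversing a comparison. Their weights are learned inside the likelihood, and their guarantees are statistical.

\subsection{Stability of Gradient Descent}

Comparing two runs through a contracting recursion is the method of~\citet{hardt2016train}.
The matrix $M$ in Appendix~\ref{app:main} is the per-sample form of the averaged Hessian used in classical analyses of gradient descent~\citep{polyak1987}.
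Writing it out makes the smoothness lemma, the strong convexity lemma, and the external contraction theorem unnecessary.
The policy bound is the inequality used by~\citet{yang2026robust}. It is a case of the lemma of~\citet{hoeffding1963}, and we include the usual proof.

\section{Methods: Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:flip}}
\begin{proof}
By~\eqref{eq:grad},
\begin{equation*}
W\nabla\tilde F_A-N\nabla F=\sum_i\bigl(w_i(a_i-q_i)+q_i\bigr)u_i=\sum_if_iu_i.
\end{equation*}
Adding $D\nabla\tilde F_A$ to both sides gives~\eqref{eq:identity}.
To get~\eqref{eq:bias}, take norms and use $0\le f_i\le w_ia_i+1-w_i$ and $|a_i-q_i|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}
\begin{proof}
By~\eqref{eq:grad}, $\nabla H_A-\nabla H_\varnothing=\frac1W\sum_{i\in A}w_iu_i$, which has norm at most $\Gamma/W$ under either rule. This gives the first inequality.
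Next, \eqref{eq:bias} with $A=\varnothing$ gives
\begin{equation*}
\Delta-\lambda R\le\frac1N\sum_i(1-w_i)s_i+\frac{D}{NW}\sum_iw_is_i+\frac\Gamma W.
\end{equation*}
For Trim-$K$, the three terms are at most $S/N$, $K\delta/N$, and $K\delta/(N-K)$.
For Soft-Trim-$K$, the first two are at most $\sum_i(1-w_i)s_i/W$ and $D\bar s/W$, since $W\le N$ and $w_i\le1$.
Also $\Gamma\le e^{-1/\tau}S+K\delta$, since $w_i\le e^{-1/\tau}$ for $i\le K$ and $s_i\le\delta$ for $i>K$.
In each case the bounds add up to $\bar\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $e_t:=\theta_t^\atk-\theta_t^\cln$, so that $e_0=0$ and $e_t\in V$. Fix $t$.
By the mean value theorem,
\begin{equation*}
q_i(\theta_t^\cln)-q_i(\theta_t^\atk)=c_i\langle u_i,e_t\rangle,
\end{equation*}
where $c_i$ is the value of $\sigma'(z_i)$ at a point of the segment joining the two iterates.
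This segment lies in $\Ball$, so $\underline c\le c_i\le\frac14$ whenever $w_i>0$.
In~\eqref{eq:grad} the labels $a_i$ cancel on subtraction, leaving
\begin{equation*}
\nabla H_A(\theta_t^\atk)-\nabla H_A(\theta_t^\cln)=Me_t,
\qquad M:=\lambda I+\frac1W\sum_iw_ic_i\,u_iu_i^\top.
\end{equation*}
Hence, by~\eqref{eq:runs} and Theorem~\ref{thm:grad},
\begin{equation}\label{eq:rec}
e_{t+1}=(I-\eta M)e_t-\eta r,
\qquad r:=(\nabla H_A-\nabla F)(\theta_t^\cln),\qquad\|r\|\le\Delta.
\end{equation}
For $h\in V$, the definition of $\mu$ and the bound $\|u_i\|\le2\beta$ give $m\|h\|^2\le\langle h,Mh\rangle\le(\beta^2+\lambda)\|h\|^2$.
By the choice of $\eta$,
\begin{equation*}
0\le\langle h,(I-\eta M)h\rangle\le(1-\eta m)\|h\|^2\qquad(h\in V).
\end{equation*}
Take the inner product of~\eqref{eq:rec} with $e_{t+1}\in V$, and apply the Cauchy--Schwarz inequality to this nonnegative symmetric form on $V$:
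\begin{equation*}
\|e_{t+1}\|^2\le(1-\eta m)\|e_{t+1}\|\,\|e_t\|+\eta\Delta\|e_{t+1}\|.
\end{equation*}
Thus $\|e_{t+1}\|\le(1-\eta m)\|e_t\|+\eta\Delta$, where $0\le1-\eta m<1$, and so
\begin{equation*}
\|e_T\|\le\eta\Delta\sum_{t=0}^{T-1}(1-\eta m)^t=\frac{\Delta\bigl(1-(1-\eta m)^T\bigr)}{m}\le\frac\Delta m.
\end{equation*}
Finally, $\Delta\le\bar\Delta+\lambda R$ by Theorem~\ref{thm:grad}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kl}}
\begin{proof}
Draw $y\sim\pi_{\theta_T^\atk}(\cdot\mid x)$, and let $X:=-\langle e_T,\psi(x,y)\rangle$ and $g(s):=\log\mathbb E\exp(sX)$.
The ratio of the clean policy to the attacked policy at $y$ is $\exp(X-g(1))$, so the divergence equals $g(1)-g'(0)$.
The derivative $g''(s)$ is the variance of $X$ under a tilted distribution, and $|X|\le\|e_T\|$, so $g''\le\|e_T\|^2$.
Since $g(0)=0$, Taylor's formula gives $g(1)-g'(0)\le\frac12\|e_T\|^2$.
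Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Let $n:=\min\{2K,N\}$.
For Trim-$K$, the first two sums in~\eqref{eq:bias} together contain the scores of at most $n$ distinct pairs, and the last term is $\frac K{N-K}\sum_{i>K}s_i$. This proves the upper bound.

For the lower bound, take $A=\{K+1,\dots,n\}$, $\tref=0$, an angle $0<\alpha<\pi/2$, and
\begin{equation*}
u_i=s_i\cdot
\begin{cases}
(\cos\alpha,\,-\sin\alpha),& i\le K,\\
(\cos\alpha,\,\sin\alpha),& K<i\le n,\\
(-\cos\alpha,\,-\sin\alpha),& i>n.
\end{cases}
\end{equation*}
Distinct prompts with $\psi(x^i,y_w^i)=-\psi(x^i,y_l^i)=u_i/(2\beta)$ realize these vectors under Assumption~\ref{ass:policy}.
Let $\theta=(0,\rho)$ with $\rho\to\infty$, and ignore pairs with $s_i=0$, which contribute nothing.
Then $q_i\to0$ for $i\in A$, and $q_i\to1$ otherwise.
The coefficient of $u_i$ in $\nabla\tilde F_A-\nabla F$ is $w_i(a_i-q_i)/W+q_i/N$. In the three cases it tends to
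\begin{equation*}
\frac1N,\qquad\frac1N+\frac K{NW},\qquad-\frac K{NW},
\end{equation*}
respectively, where $W=N-K$.
The first coordinate of $\nabla\tilde F_A-\nabla F$ therefore tends to $\Delta^\star\cos\alpha$. Let $\alpha\downarrow0$.
\end{proof}

\end{document}
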